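# A Short Proof of the Regret Bound for Empirical Bayes Poverty Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much statistical theory is needed to show that empirical Bayes transfers approach those of a planner who knows the income distribution? Yamin (2025) derives this guarantee from Jiang's (2020) oracle inequality for nonparametric maximum likelihood. I give a short proof that uses neither that inequality nor any convergence theorem for the fitted density. The square root of a Gaussian mixture density has a second derivative whose $L^2$ norm is bounded uniformly over priors. One integration by parts then yields an exponential inequality that ties the likelihood of a prior directly to the errors of its posterior means in the same sample. The proof covers unequal variances, approximate maximizers, and every prior with a finite $p$-th moment, $p\ge2$. It also improves the stated bound by a factor of $\log n$.

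**Keywords:** Poverty targeting, Empirical Bayes, Nonparametric maximum likelihood.

**JEL:** C14, C44, I32

## 1. Introduction

A cash transfer program must divide a fixed budget among households whose incomes it can only estimate. Yamin (2025) proposes to fit the income distribution by nonparametric maximum likelihood (NPMLE), compute posterior mean poverty gaps, and pay the feasible transfers nearest to those gaps. His main theoretical result, Proposition 4.2, bounds the Bayes regret of this rule in finite samples.

That proposition rests on an elementary projection inequality and on Theorem 1 of Jiang (2020), which carries the statistical difficulty. Jiang's theorem extends the method of Jiang and Zhang (2009), which has three substantial stages. A large deviation theorem shows that the fitted density is close to the truth in Hellinger distance. A recursion over derivatives of increasing order, closed by Fourier analysis, converts this distance into a risk bound for a regularized Bayes rule. A second covering argument, this time for Bayes rules, combines with Gaussian concentration to account for fitting and applying the prior on the same data.

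This paper replaces the three stages with one inequality about two fixed priors. The inequality says that a prior is unlikely to have both a high likelihood and inaccurate posterior means in the same sample. Its proof takes two derivatives and one integration by parts. Summing it over a countable list of priors gives the regret bound. The Hellinger distance appears only inside the proof of the inequality, where it is eliminated by completing a square.

The closest simplification I know is due to Chen and Wu (2026), who replace the recursion by polynomial approximation and obtain sharp rates. Their upper bounds concern equal variances, priors with bounded support or exponential tails, and regret at a fresh observation, so they do not cover the targeting problem. Soloff, Guntuboyina, and Sen (2025) allow unequal variances and moment conditions, and they follow the Jiang–Zhang method.

Several ingredients below are borrowed, although I prove each in the form needed. The projection inequality is Yamin's. The lower bound on the fitted density and the pointwise score bound come from Jiang and Zhang (2009). Approximating mixtures through moments follows Ghosal and van der Vaart (2001) and C.-H. Zhang (2009). Weighted sums of square-root likelihood ratios come from Barron and Cover (1991); see also T. Zhang (2006). Splitting a score difference into a derivative term and a level term is standard (Chen & Wu, 2026, Lemma 8; Ghosh, Ignatiadis, Koehler, & Lee, 2025). The interpolation inequality $\|d'\|_2^2\le\|d\|_2\|d''\|_2$ is classical, and weighted interpolation is used for Gaussian mixture scores in *Sharp Minimax Rates* (2026). What I have not seen elsewhere is the use of unweighted interpolation on the square roots of the mixtures to place the in-sample error inside the likelihood ratio bound.

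Section 2 recalls the model. Section 3 states the bound and explains the argument. Section 4 concludes. Appendix A contains the complete proof.

## 2. Targeting Model

### 2.1 Setup

There are $n$ households, a poverty line $z$, and a budget $B>0$. Household $i$ has conditional mean income $\mu_i$, of which the policymaker sees an estimate $Y_i$. The feasible transfers and the loss are

$$
\mathcal A=\{\tau\in\mathbb R_+^n:\mathbf 1^\top\tau\le B\},
\qquad
L(\tau,\mu)=\frac1n\sum_{i=1}^n(z-\mu_i-\tau_i)^2 .
$$

**Assumption 2.1 (Signals and prior).** $Y_i=\mu_i+\sigma_iZ_i$, where the $\mu_i\sim G$ and the $Z_i\sim N(0,1)$ are mutually independent. The noise levels are known and fixed, with $0<\sigma_{\min}\le\sigma_i\le\sigma_{\max}$.

Yamin also takes incomes to be nonnegative. The proof does not need this restriction.

### 2.2 Oracle and Empirical Bayes Rules

Let $\mathcal G$ be the set of probability distributions on $\mathbb R$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. A prior $H\in\mathcal G$ determines a signal density and a vector of posterior mean gaps,

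$$
f_{H,\sigma}(y)=\int\varphi_\sigma(y-u)\,dH(u),
\qquad
g_H=\bigl(z-\mathbb E_H[\mu_i\mid Y_i]\bigr)_{i\le n}.
$$

Write $P_{\mathcal A}$ for Euclidean projection onto $\mathcal A$. The oracle pays $\tau^\star_G=P_{\mathcal A}(g_G)$. Given an estimate $\hat G$ that is measurable in the data, the empirical Bayes rule pays $\hat\tau^{\mathrm{EB}}=P_{\mathcal A}(g_{\hat G})$. Its Bayes regret is

$$
\operatorname{BR}=\mathbb E\bigl[L(\hat\tau^{\mathrm{EB}},\mu)-L(\tau_G^\star,\mu)\bigr].
$$

## 3. Regret of the Empirical Bayes Rule

### 3.1 Assumptions

The remaining two assumptions are also Yamin's.

**Assumption 3.1 (Approximate NPMLE).** With $q_n=\min\{e\sqrt{2\pi}/n^2,1\}$,

$$
\prod_{i=1}^n f_{\hat G,\sigma_i}(Y_i)\ge q_n\sup_{H\in\mathcal G}\prod_{i=1}^n f_{H,\sigma_i}(Y_i).
$$

**Assumption 3.2 (Moment condition).** For some $p\ge2$, $\mathcal M_p(G)=\bigl(\int|u|^p\,dG(u)\bigr)^{1/p}$ is finite.

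### 3.2 Bayes Regret

The rate is expressed through

$$
\varepsilon=\max\Bigl\{\sqrt{2\log n},\ \bigl(n^{1/p}\sqrt{\log n}\,\mathcal M_p(G)\bigr)^{\frac p{2+2p}}\Bigr\}\sqrt{\frac{\log n}{n}} .
$$

**Proposition 3.1 (Regret Bound).** *Under Assumptions 2.1, 3.1, and 3.2, there is a constant $C$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, such that for every $n\ge2$,*

$$
\operatorname{BR}\le\frac1n\,\mathbb E\|g_{\hat G}-g_G\|^2\le C\bigl\{\varepsilon\sqrt{\log n}+\varepsilon^2(\log n)^2\bigr\}. \tag{1}
$$

*In particular, let $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$, $M_0=\max\{C/\sigma_{\min},\sqrt{2C}\}$, and $\Delta_n=M_0\,\varepsilon(\log n)^{3/2}$. Then*

$$
\operatorname{BR}\le2\bar\sigma\Delta_n+\Delta_n^2. \tag{2}
$$

Inequality (2) is Yamin's Proposition 4.2, whose condition $\log n>1/p$ is equivalent to $n\ge2$. Each term of (1) has one less factor of $\log n$ than its counterpart in (2), and the constant is free of $p$.

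The argument works with the scores $s_H=f_H'/f_H$, which determine the posterior means. Fix two priors $H$ and $G$, and put $d=\sqrt{f_H}-\sqrt{f_G}$ and $h=\|d\|_2$. The ratios $f_H'/f_H$ and $f_H''/f_H$ are conditional expectations of polynomials in the Gaussian noise, so $\|d''\|_2$ is bounded whatever the priors are. Hence

$$
\|d'\|_2^2=-\int d\,d''\le Ch .
$$

This controls the squared score difference $\psi$ on the set where both scores are of moderate size.

Under $G$, the square-root likelihood ratio $\sqrt{f_H/f_G}$ has mean $1-h^2/2$. For small $\lambda>0$, multiplying it by $e^{\lambda\psi}$ raises this mean by at most $C\lambda h+h^2/4$. Maximizing over $h$ gives

$$
\mathbb E\Bigl[\sqrt{f_H/f_G}\;e^{\lambda\psi}\Bigr]\le1+C^2\lambda^2\qquad\text{for every }H.
$$

This is Lemma A.1. It multiplies across independent households, whether or not their variances agree.

It remains to handle the dependence of $\hat G$ on the data. On each unit interval that contains a signal, the fitted density is determined to high accuracy by $O(\log n)$ rounded moments (Lemma A.2). The moment condition limits the number of such intervals (Lemma A.3). I sum the exponential inequality over the resulting descriptions and keep the term that describes $\hat G$. Its likelihood ratio cannot be small, so its posterior mean errors cannot be large.

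**Remark 3.1 (Faster Rates).** Two derivatives suffice for (2). Using $m\ge2$ derivatives in the same proof gives

$$
\operatorname{BR}\le C_m\bigl\{(\varepsilon^2\log n)^{1-1/m}+\varepsilon^2(\log n)^2\bigr\}, \tag{3}
$$

as Appendix A.3 shows. For fixed $G$, regret is therefore $O(n^{-\alpha})$ for every $\alpha<p/(p+1)$, whereas (2) has exponent $p/(2p+2)$. The longer argument of Soloff et al. (2025) reaches the exponent $p/(p+1)$ for posterior means, up to logarithms. I do not recover that endpoint or Jiang's oracle inequality itself, and (2) requires neither.

## 4. Conclusion

The regret guarantee for empirical Bayes targeting can be proved without first showing that the NPMLE estimates the signal density well. A high likelihood constrains the posterior means of the sampled households directly, because Gaussian noise makes the square root of every signal density smooth. The budget enters only through the convexity of $\mathcal A$, so the same proof applies to any nonempty compact convex set of transfers.

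## Appendix A. Proofs and Supporting Results

Measure income in units of $\sigma_{\min}$, so that $1\le\sigma_i\le\sigma_{\max}$. This preserves the assumptions and changes only the constant in (1). Constants $C,C_1,C_2$ depend only on $\sigma_{\max}$, and $C$ may change from line to line. Set

$$
\ell=\log n,\qquad t=\sqrt{12\ell},\qquad \rho=\bigl(e\sqrt{2\pi}\,\sigma_{\max}n^4\bigr)^{-1}.
$$

Note that $\ell>1/2$, $q_n\ge n^{-2}$, and $n\varepsilon^2\ge2\ell^2$.

**Gaussian identities.** Let $Y=\mu+\sigma Z$, where $\sigma\ge1$ and $\mu\sim H$ is independent of $Z\sim N(0,1)$. Write $f_H=f_{H,\sigma}$ and $s_H=f_H'/f_H$. Differentiating under the integral gives

$$
s_H(Y)=-\frac{\mathbb E_H[Z\mid Y]}{\sigma},
\qquad
\frac{f_H''(Y)}{f_H(Y)}=\frac{\mathbb E_H[Z^2-1\mid Y]}{\sigma^2}. \tag{4}
$$

The first identity is Tweedie's formula, $\mathbb E_H[\mu\mid Y]=Y+\sigma^2s_H(Y)$. Together with Jensen's inequality, it gives

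$$
e^{s_H(y)^2/2}\le\mathbb E_H\bigl[e^{Z^2/2}\mid Y=y\bigr]=\frac1{\sqrt{2\pi}\,\sigma f_H(y)},
\qquad
\mathbb E_H\,e^{s_H(Y)^2/4}\le\mathbb E\,e^{Z^2/4}=\sqrt2. \tag{5}
$$

Define the truncated squared score error

$$
\psi_H=(s_H-s_G)^2\,\mathbf 1\{|s_H|\le t,\ |s_G|\le t\}.
$$

A subscript $i$, as in $f_{H,i}$, $f'_{H,i}$, $s_{H,i}$, or $\psi_{H,i}$, means that the function is formed with $\sigma=\sigma_i$ and evaluated at $Y_i$.

### A.1 Proof of the Main Result

**Proof of Proposition 3.1.**

*Step 1: From transfers to scores.* Write $u=g_G$, $v=g_{\hat G}$, $x=P_{\mathcal A}(u)$, and $\hat x=P_{\mathcal A}(v)$. Independence across households gives $\mathbb E[z\mathbf 1-\mu\mid Y_1,\dots,Y_n]=u$, so

$$
n\operatorname{BR}=\mathbb E\bigl[\|u-\hat x\|^2-\|u-x\|^2\bigr].
$$

Since $\mathcal A$ is convex, $\langle v-\hat x,x-\hat x\rangle\le0$. Therefore

$$
\begin{aligned}
\|u-\hat x\|^2-\|u-x\|^2
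&=2\langle u-\hat x,x-\hat x\rangle-\|x-\hat x\|^2\\
&\le2\langle u-v,x-\hat x\rangle-\|x-\hat x\|^2\le\|u-v\|^2 .
\end{aligned}
$$

This proves the first inequality in (1). By Tweedie's formula,

$$
\|u-v\|^2\le\sigma_{\max}^4D,\qquad\text{where } D=\sum_{i=1}^n(s_{\hat G,i}-s_{G,i})^2 .
$$

*Step 2: Replacing $\hat G$ by a prior from a fixed list.* In Assumption 3.1, take the competitor $(1-1/n)\hat G+\delta_{Y_i}/n$. Its $i$-th likelihood factor is at least $(\sqrt{2\pi}\,\sigma_in)^{-1}$, and every other factor is at least $1-1/n$ times that of $\hat G$. Since $(1-1/n)^{n-1}\ge1/e$, cancellation gives

$$
f_{\hat G,i}\ge\bigl(e\sqrt{2\pi}\,\sigma_in^3\bigr)^{-1}\ge n\rho. \tag{6}
$$

Let $\hat S=\{\lfloor Y_1\rfloor,\dots,\lfloor Y_n\rfloor\}$. Lemma A.2 attaches to each finite $S\subset\mathbb Z$ a nonrandom set $\mathcal H_S$ of at most $Q^{|S|}$ priors. It provides $\hat H\in\mathcal H_{\hat S}$ such that, for all $i$,

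$$
|f_{\hat H,i}-f_{\hat G,i}|\le\rho,\qquad|f'_{\hat H,i}-f'_{\hat G,i}|\le\rho .
$$

By (6), $f_{\hat H,i}\ge(1-1/n)f_{\hat G,i}$. Assumption 3.1 and $(1-1/n)^n\ge1/4$ then imply

$$
\prod_{i=1}^n\sqrt{f_{\hat H,i}/f_{G,i}}\ge\frac1{2n}. \tag{7}
$$

Also, (5) and (6) give $s_{\hat H,i}^2\le2\log(2en^3)\le t^2$. Consequently,

$$
|s_{\hat H,i}-s_{\hat G,i}|
=\frac{\bigl|s_{\hat H,i}(f_{\hat G,i}-f_{\hat H,i})+f'_{\hat H,i}-f'_{\hat G,i}\bigr|}{f_{\hat G,i}}
\le\frac{t+1}n .
$$

If $|s_{G,i}|\le t$, then $(s_{\hat H,i}-s_{G,i})^2=\psi_{\hat H,i}$. Otherwise this square is at most $4s_{G,i}^2$. Thus

$$
D\le2\sum_{i=1}^n\psi_{\hat H,i}+V,
\qquad
V=\frac{2(t+1)^2}n+8\sum_{i=1}^ns_{G,i}^2\,\mathbf 1\{|s_{G,i}|>t\}. \tag{8}
$$

Since $s^2\mathbf 1\{|s|>t\}\le8e^{s^2/4-t^2/8}=8n^{-3/2}e^{s^2/4}$, the second part of (5) gives $\mathbb EV\le C$.

*Step 3: One exponential moment.* Fix $0<\lambda\le1/(16t^2)$. With $S$ ranging over the finite subsets of $\mathbb Z$, define

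$$
K(S)=\sum_{k\in S}\log\bigl(Q(1+|k|)^2\bigr),
\qquad
W=\sum_S e^{-K(S)}\sum_{H\in\mathcal H_S}\ \prod_{i=1}^n\sqrt{\frac{f_{H,i}}{f_{G,i}}}\;e^{\lambda\psi_{H,i}} .
$$

The weights satisfy

$$
\sum_S|\mathcal H_S|\,e^{-K(S)}\le\prod_{k\in\mathbb Z}\bigl(1+(1+|k|)^{-2}\bigr)\le e^3 .
$$

The $Y_i$ are independent with densities $f_{G,\sigma_i}$. By Lemma A.1, each product in $W$ therefore has mean at most $\exp\{n(48\lambda)^2\}$. Hence

$$
\mathbb E\log W\le\log\mathbb EW\le3+n(48\lambda)^2. \tag{9}
$$

On the other hand, $W$ is at least its term indexed by $(\hat S,\hat H)$. By (7) and (8), every realization of the data satisfies

$$
D\le\frac2\lambda\bigl\{\log W+K(\hat S)+\log(2n)\bigr\}+V .
$$

This inequality does not involve $\hat H$, so no measurable choice of $\hat H$ is needed. Take expectations and apply (9) and the bound $\mathbb EK(\hat S)\le Cn\ell\varepsilon^2$ of Lemma A.3. Since $3+\log(2n)\le Cn\ell\varepsilon^2$ as well,

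$$
\frac{\mathbb ED}n\le C\Bigl(\lambda+\frac{\ell\varepsilon^2}\lambda+\frac1n\Bigr). \tag{10}
$$

Choose $\lambda=\min\{\varepsilon\sqrt\ell,\ 1/(192\ell)\}$. Because $1/n\le C\varepsilon^2\ell^2$, the right side is at most $C(\varepsilon\sqrt\ell+\varepsilon^2\ell^2)$, which proves (1). In the original units, (2) follows from (1) because $\bar\sigma\ge\sigma_{\min}$ and $\ell>1/2$. QED.

### A.2 Supporting Lemmas

**Lemma A.1 (Likelihood and score error).** *For all $G,H\in\mathcal G$, $\sigma\ge1$, and $0<\lambda\le1/(16t^2)$,*

$$
\int\sqrt{f_Hf_G}\;e^{\lambda\psi_H}\,dy\le1+(48\lambda)^2 .
$$

**Proof.** Put $a=\sqrt{f_H}$, $b=\sqrt{f_G}$, $d=a-b$, and $h=\|d\|_2$, with norms taken in $L^2(dy)$. Then

$$
a'=\tfrac12as_H,\qquad a''=a\bigl(\tfrac12f_H''/f_H-\tfrac14s_H^2\bigr).
$$

Since $a^2$ is the density of $Y$ under $H$, (4) and conditional Jensen give $\|a'\|_2\le1/2$ and

$$
\|a''\|_2\le\tfrac12\sqrt{\mathbb E(Z^2-1)^2}+\tfrac14\sqrt{\mathbb EZ^4}
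=\tfrac{\sqrt2}2+\tfrac{\sqrt3}4<\tfrac32 .
$$

The same bounds hold for $b$. Integration by parts yields

$$
\|d'\|_2^2=-\int d\,d''\le3h, \tag{11}
$$

where the boundary terms vanish along suitable sequences because $dd'$ is integrable.

From $2d'=as_H-bs_G$ we obtain

$$
a(s_H-s_G)=2d'-d\,s_G,\qquad b(s_H-s_G)=2d'-d\,s_H .
$$

Multiplying these identities shows that

$$
ab\,\psi_H\le(2|d'|+t|d|)^2\le8(d')^2+2t^2d^2 .
$$

Finally, $\lambda\psi_H\le4\lambda t^2\le1/4$, so $e^{\lambda\psi_H}\le1+2\lambda\psi_H$. Using $\int ab=1-h^2/2$ and (11),

$$
\int ab\,e^{\lambda\psi_H}
\le1-\frac{h^2}2+48\lambda h+4\lambda t^2h^2
\le1-\frac{h^2}4+48\lambda h
\le1+(48\lambda)^2 .
$$

QED.

**Lemma A.2 (A list of priors).** *There is an integer $Q$ with $\log Q\le C\ell^2$ such that each finite $S\subset\mathbb Z$ admits a set $\mathcal H_S\subset\mathcal G$ of at most $Q^{|S|}$ priors with the following property. For every $F\in\mathcal G$, some $H\in\mathcal H_S$ satisfies*

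$$
|f_{H,\sigma}(y)-f_{F,\sigma}(y)|\le\rho,\qquad|f'_{H,\sigma}(y)-f'_{F,\sigma}(y)|\le\rho
$$

*whenever $\lfloor y\rfloor\in S$ and $1\le\sigma\le\sigma_{\max}$.*

**Proof.** First take $S=\{0\}$. Let $\kappa(u)$ be either $\varphi_\sigma(y-u)$ or $\varphi_\sigma'(y-u)$. The following choices are uniform over $y\in[0,1)$ and $\sigma\in[1,\sigma_{\max}]$.

Choose $r=C_1\sqrt\ell$ so that $|\kappa(u)|\le\rho/4$ for real $|u|>r$. The function $\kappa$ is entire. On the complex disk $|u|\le2r$, it is bounded by $(2r+1)e^{(2r+1)^2/2}\le n^{C_2}=:N$. Cauchy's estimate gives

$$
\kappa(u)=\sum_{j\ge0}\beta_j(u/r)^j,\qquad|\beta_j|\le N2^{-j}.
$$

Let $J$ be the least positive integer with $6N2^{-J}\le\rho/2$, so that $J\le C\ell$. Label each prior $F$ by the integers

$$
\Bigl\lfloor2^J\int_{[-r,r]}(u/r)^j\,dF(u)\Bigr\rfloor,\qquad j=0,\dots,J-1 .
$$

The integrals lie in $[-1,1]$, so there are at most $Q=(2^{J+1}+1)^J$ labels, and $\log Q\le C\ell^2$. If $H$ and $F$ have the same label, then

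$$
\Bigl|\int\kappa\,d(H-F)\Bigr|
\le\frac\rho2+\sum_{j<J}N2^{-j}2^{-J}+\sum_{j\ge J}2N2^{-j}
\le\frac\rho2+6N2^{-J}\le\rho .
$$

For general $S$, translation gives each prior one such label for each $k\in S$. Form $\mathcal H_S$ by choosing one prior for each combination of labels that occurs. QED.

**Lemma A.3 (Cost of the occupied intervals).** *Under Assumptions 2.1 and 3.2, the set $\hat S=\{\lfloor Y_1\rfloor,\dots,\lfloor Y_n\rfloor\}$ satisfies $\mathbb EK(\hat S)\le Cn\ell\varepsilon^2$.*

**Proof.** Put $\gamma=p/(p+1)\in[2/3,1)$ and $R=n(\mathcal M_p(G)/n)^\gamma$. Since $R^{p+1}=n\mathcal M_p(G)^p$, Markov's inequality gives $\Pr(|\mu_i|>R)\le R/n$. (If $R=0$, then $\mu_i=0$ almost surely.) Also, $\Pr(|Z_i|>\sqrt{2\ell})\le2/n$.

Let $x=R+\sigma_{\max}\sqrt{2\ell}$. The signals in $[-x,x]$ contribute at most $2x+2$ elements to $\hat S$, and the expected number of other signals is at most $R+2$. Hence

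$$
\mathbb E|\hat S|\le C(R+\sqrt\ell).
$$

Next, $1+|\lfloor Y_i\rfloor|\le n(1+|Y_i|/n)$, and $\log(1+w)\le w^\gamma/\gamma$ for $w\ge0$. By subadditivity of $w\mapsto\log(1+w)$,

$$
K(\hat S)\le(\log Q+2\ell)\,|\hat S|+2\sum_{i=1}^n\Bigl\{\frac1\gamma\Bigl(\frac{|\mu_i|}n\Bigr)^\gamma+\frac{\sigma_i|Z_i|}n\Bigr\}.
$$

Since $\mathbb E|\mu_i|^\gamma\le\mathcal M_p(G)^\gamma$, the last term has mean at most $3R+2\sigma_{\max}$. Thus $\mathbb EK(\hat S)\le C\ell^2(R+\sqrt\ell)$. The claim follows from

$$
n\ell\varepsilon^2=\ell^2\max\{2\ell,\ R\,\ell^{\gamma/2}\}
$$

and $\ell>1/2$. QED.

### A.3 Proof of Remark 3.1

This subsection is not needed for Proposition 3.1. Constants $C_m$ may also depend on the integer $m\ge2$.

In the notation of Lemma A.1, let $r_j=f_H^{(j)}/f_H$. Since $a'=ar_1/2$ and $r_j'=r_{j+1}-r_1r_j$, each ratio $a^{(j)}/a$ is a fixed polynomial in $r_1,\dots,r_j$. As in (4), $\sigma^jr_j(Y)$ is the conditional expectation of a fixed polynomial in $Z$, so each moment of $r_j(Y)$ under $H$ is bounded uniformly in $H$ and $\sigma\ge1$. The same holds for $b$, and so $\|d^{(j)}\|_2\le C_m$ for $j\le m$.

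Plancherel's identity and Hölder's inequality now replace (11) by

$$
\|d'\|_2^2\le h^{2-2/m}\|d^{(m)}\|_2^{2/m}\le C_mh^{2-2/m}.
$$

Maximizing $C_m\lambda h^{2-2/m}-h^2/4$ over $h$ turns the bound of Lemma A.1 into $1+C_m\lambda^m$. The term $\lambda$ in (10) then becomes $C_m\lambda^{m-1}$. Choosing $\lambda=\min\{(\ell\varepsilon^2)^{1/m},\ 1/(192\ell)\}$ gives (3). QED.
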